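# Change point tests for functional time series after arbitrary order-invariant dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Change point tests for functional time series are often applied to scores whose directions were estimated from the same series, and only the scores are resampled. The usual justification requires the estimated directions to converge. We show that, for a large class of series, it is enough that the dimension reduction ignores the order of the observations. Let the series be stationary, and β-mixing and approximately Markov at rates faster than any power. Assume that the joint law of past and future is not singular with respect to the product of its marginals. Then the multivariate, fully functional and weighted functional bootstrap tests of Stoehr, Aston and Kirch have asymptotically exact level for every order-invariant algorithm. This holds for block lengths between $n^\kappa$ and $n^{1-\kappa}$, subject to an observable boundedness and nondegeneracy condition on the scores. For rapidly mixing Markov chains without ties, nonsingularity is also necessary: without it, some order-invariant algorithm drives the size to one. For Gaussian first-order autoregressions whose lag-one canonical correlations stay away from one, the transition occurs when their sum of squares is of order $\log n$. Algorithms based on the sample mean and covariance remain valid while this sum is at most a small power of $n$, but ordinary principal components can fail when it is of order $n^5$.

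**Keywords:** Change point analysis, functional time series, dimension reduction, block bootstrap, exchangeability, Markov chains

## 1 Introduction

A functional magnetic resonance scan consists of a few hundred images with about $10^5$ voxels each. Before its stationarity is examined, it is usually reduced to a small number of time courses by principal components, independent components, a fitted parcellation or a neural network. The reduction is learned from the scan that is then tested. Such double use of data is a recognized source of false findings in neuroimaging [14]. Many of these algorithms, however, treat the images as an unordered collection, whereas a change point is a property of their order. One may therefore hope that they cannot create a change point.

For independent observations this is correct. Given the unordered sample, every order is equally likely, and the invariance principle for random permutations applies [6, §24]. In a time series, neighboring images resemble each other, so the unordered sample carries information about the order.

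The theory for dependent data has taken a different route: the estimated directions are shown to converge, usually by assuming separated eigenvalues [1, 2, 4, 10]. Stoehr, Aston and Kirch [22] follow this route for changes in the covariance structure. They also propose a fully functional and a weighted functional statistic. Since refitting the basis is too expensive, they calibrate all three statistics by a block bootstrap of the estimated score products. They leave open the validity of this bootstrap and the null distribution of the weighted statistic. Since then, Sharipov and Wendler [18] have justified a bootstrap for unweighted covariance statistics, which need no estimated basis. Kirch, Ranošová and Wendler [13] have derived the limit of a weighted statistic for mean changes, given a consistent estimator of the long-run covariance operator.

In this paper we give conditions on the time series under which *every* order-invariant reduction may be treated as fixed. The algorithm need not be consistent, stable or of bounded complexity, and it may memorize the sample. Our results hold for polynomial block lengths and for scores satisfying the observable condition (2.3).

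* Suppose the series is rapidly mixing and approximately Markov, and its past and future are not singular with respect to independence. Then the studentized CUSUM process of any fixed number of features has its usual Brownian limit, and all three bootstrap tests of [22] are valid (Theorems 2 and 3).
* For rapidly mixing Markov chains without ties, nonsingularity is necessary and sufficient (Theorem 3).
* For Gaussian first-order autoregressions with canonical correlations bounded away from one, general order-invariant algorithms tolerate a logarithmic amount of information between successive images. Algorithms based on the sample mean and covariance tolerate a polynomial amount (Theorem 5).

The main tool is Theorem 1. It says that separated blocks of the series are nearly exchangeable jointly with the empirical measure of the *whole* sample, including the observations between the blocks. Mixing alone does not give this, since those observations may reveal which block follows which.

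Rearranging pieces of a Markov path is an old idea. It underlies the partial exchangeability of Diaconis and Freedman [8] and regenerative methods [5, 16]. These use repeated states or a minorization, and a one-step minorization can fail even when there is a transition density [12]. We instead reconnect three paths cyclically, which needs only nonsingularity. Recent work on black-box methods for time series uses pretrained or split-sample scores [3], leaves out windows [11], or assumes stability of the algorithm [19]. Our total variation comparison is related to the switch coefficients of [3], but no observations are deleted. In the Gaussian case we borrow the slow rotation argument for continuous symmetries from statistical mechanics [9].

Section 2 introduces the model and the tests and states the general results. Section 3 treats Gaussian autoregressions, and Section 4 discusses limitations. All proofs are in the supplementary material.

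## 2 Testing for changes after data-driven dimension reduction

### 2.1 Time series model

Under the null hypothesis, $X_1,\dots,X_n$ come from a strictly stationary sequence $\{X_t:t\in\mathbb Z\}$ in a separable Hilbert space. Its law may depend on $n$ unless stated otherwise. Total variation distance $d_{TV}$ takes values in $[0,1]$.

For $r\ge0$, let $\beta(r)$ be the total variation distance between the joint law of $(X_{\le0},X_{>r})$ and the product of its marginals. For $r\ge1$, put
$$\delta(r)=\mathrm E\,d_{TV}\big(\mathcal L(X_1\mid X_{\le 0}),\ \mathcal L(X_1\mid X_{1-r},\dots,X_0)\big).$$
This vanishes for Markov chains of order at most $r$.

**Assumption 1.** The law of $\{X_t\}$ does not depend on $n$, and

(i) $\beta(r)+\delta(r)=O(r^{-s})$ for every $s>0$;

(ii) $\beta(0)<1$.

Part (ii) is the nonsingularity condition. For a first-order Markov chain with marginal law $\pi$, it says that the law of $(X_0,X_1)$ is not singular with respect to $\pi\otimes\pi$.

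**Example 1.** Assumption 1 holds in the following cases.

(a) Geometrically β-mixing Markov chains on $\mathbb R^p$ with a transition density.

(b) Functional autoregressions $X_t=\Psi(X_{t-1})+e_t$ with i.i.d. Gaussian innovations, where $\Psi$ is a strict contraction and is Lipschitz as a map into the Cameron–Martin space of $e_t$. All transition laws are equivalent to the law of $e_t$, which gives (ii). For (i), couple two paths through common innovations and use the Cameron–Martin formula in the last step.

(c) Causal, invertible Gaussian vector ARMA series with nondegenerate innovations. These are geometrically β-mixing [15]. Let $V_r$ be the prediction error covariance from $r$ lags. The numbers $\frac12\log(\det V_r/\det V_\infty)$ decay geometrically and bound $2\delta(r)^2$. Their sum over $r\ge0$ is the mutual information between past and future, which is therefore finite.

### 2.2 Dimension reduction rules

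**Definition 1.** A *rule* produces features
$$q_t=f_n(X_t;T_n,U),\qquad T_n=\sum_{t=1}^n\phi(X_t).$$
Here $f_n$ is any measurable map into $\mathbb R^d$ or $\ell^2$, and $U$ is a random seed independent of the data. The rule is called *order-invariant* if $\phi(x)$ is the point mass at $x$, so that $T_n$ is the unordered sample. It is called a *moment rule* if $\phi(x)=(x,x\otimes x)$.

Every moment rule is also an order-invariant rule. In [22], $q_t$ consists of the products $\hat\eta_{t,l_1}\hat\eta_{t,l_2}$, $l_1\le l_2$, of ordinary or separable principal component scores. These are moment rules, whether or not eigenvalues are tied and whether or not the covariance is separable.

The next coefficient measures how easily paths can be reconnected without changing $T_n$. Let $X^1,X^2,X^3$ be independent copies of the series. For $m\ge0$, let $\nu_m$ be the law of
$$\Big(X^1_{\le0},X^2_{\le0},X^3_{\le0};\ \ \sum_{i=1}^3\sum_{t=1}^m\phi(X_t^i);\ \ X^1_{>m},X^2_{>m},X^3_{>m}\Big).\tag{2.1}$$
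Let $\sigma$ permute the three futures cyclically and fix the other entries. Define $a(m)$ as the total mass of $\nu_m\wedge\sigma\nu_m\wedge\sigma^2\nu_m$, the largest $\sigma$-invariant measure below $\nu_m$.

**Lemma 1.** For either choice of $\phi$, we have $a(0)\ge(1-\beta(0))^9$.

### 2.3 Test statistics and resampling procedure

We use the procedure of [22, Sections 2.4 and 2.5]. For a sequence $x$ and an index set $I$, write $x(I)=\sum_{t\in I}x_t$. Put
$$y_t=q_t-\bar q,\qquad S_k=n^{-1/2}\,y(0,k].$$

The residuals $\tilde q_t$ are obtained by splitting each component at an estimated change point and subtracting the two segment means. The split points may be chosen in any measurable way, and a component may also be left unsplit and centered.

Fix $\kappa\in(0,1/2)$. Throughout, the block length satisfies $n^\kappa\le K\le n^{1-\kappa}$. With $L=\lfloor n/K\rfloor$ and $I_j=((j-1)K,jK]$, define
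$$\hat\Sigma=\frac1n\sum_{j=1}^L\tilde q(I_j)\otimes\tilde q(I_j),\qquad \hat D_i=\hat\Sigma_{ii},\qquad \hat s^2=\frac1{n-1}\sum_{t=1}^n\tilde q_{t,1}^2 .$$
The multivariate, fully functional and weighted functional statistics are
$$\Omega=\frac1n\sum_{k=1}^n\sum_i\hat g_iS_{k,i}^2,\qquad\text{with}\quad \hat g_i=\frac1{\hat D_i},\quad \hat g_i=1,\quad \hat g_i=\frac1{\hat s^2+\hat D_i},\tag{2.2}$$
respectively.

A bootstrap sample $q^*$ is formed by concatenating independent, uniformly chosen circular blocks of length $K$ from $\tilde q$ and cutting to length $n$. The statistic $\Omega^*$ is computed from $q^*$ in the same way as $\Omega$, except that $\hat s^2$ is kept fixed. The rule is never refitted. The $p$-value is $\hat p=P^*(\Omega^*\ge\Omega)$.

For a constant $c>0$, we call the features *regular* on the event
$$\mathcal R_n=\Big\{\max_t\|q_t\|\le n^c,\quad \sup_i\hat g_i\le n^c,\quad \sup_i\hat g_i\hat D_i\ge n^{-c}\Big\}.\tag{2.3}$$
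This excludes gross outliers and vanishing variance estimates, and it is determined by the data. For score products, one should first divide each score by its sample standard deviation in the multivariate test. In the functional tests, one divides all scores by the square root of the total sample variance. Neither normalization changes $\hat p$.

### 2.4 Statistical properties

**Behavior under the null hypothesis.** The first result holds in finite samples and needs no condition on the features.

**Theorem 1.** Let $r\ge1$ and $m\ge0$ satisfy $\beta(r)+\delta(r)\le n^{-3}$ and $a=a(m)>0$. Put
$$w=3(3r+m)\lceil4a^{-1}\log n\rceil.$$
Let $B_1,\dots,B_M\subset\{1,\dots,n\}$ be intervals of equal length, separated from each other and from both ends by at least $w$ indices. Then, for every even permutation $\tau$,
$$d_{TV}\Big(\mathcal L(T_n,X_{B_1},\dots,X_{B_M}),\ \mathcal L(T_n,X_{B_{\tau(1)}},\dots,X_{B_{\tau(M)}})\Big)\le C/n,$$
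where $C$ is an absolute constant.

For a positive trace class operator $A$ with eigenvalues $\lambda_l$, let $F_A$ be the distribution function of $\sum_l\lambda_l\int_0^1\mathbb B_l^2$, where the $\mathbb B_l$ are independent Brownian bridges. Put $\hat G=\operatorname{diag}(\hat g_i)$ and $\hat A=\hat G^{1/2}\hat\Sigma\hat G^{1/2}$.

**Theorem 2.** There is $c>0$, depending only on $\kappa$, with the following property. Fix one of the two choices of $\phi$. Suppose that, for all large $n$, there are $r,m\le n^c$ with
$$\beta(r)+\delta(r)\le n^{-3},\qquad a(m)\ge n^{-c}.\tag{2.4}$$
Then the following statements hold for every sequence of rules based on $\phi$.

(a) Suppose the features have fixed dimension $d$ and, with probability tending to one, $\max_t\|q_t\|\le n^c$ and $\lambda_{\min}(\hat\Sigma)\ge n^{-c}$. Then $\hat\Sigma^{-1/2}S_{\lfloor n\cdot\rfloor}$ converges weakly to a standard $d$-dimensional Brownian bridge.

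(b) For features of any dimension and each weighting in (2.2), there are uniform random variables $V_n$ on $[0,1]$, defined on an extended probability space, such that
$$1_{\mathcal R_n}\Big(|F_{\hat A}(\Omega)-V_n|+\sup_u|P^*(\Omega^*\le u)-F_{\hat A}(u)|\Big)\xrightarrow{P}0.$$
In particular, for $0<\alpha<1$,
$$P(\hat p\le\alpha,\ \mathcal R_n)\le\alpha+o(1),\qquad |P(\hat p\le\alpha)-\alpha|\le P(\mathcal R_n^c)+o(1).$$

Since the sequence of rules is arbitrary, the $o(1)$ terms are uniform over all rules. The operator $\hat A$ need not converge.

From now on, $c$ is the constant of Theorem 2. We use two terms for a class of rules.

* The tests are *universally valid* if $P(\hat p\le\alpha)\to\alpha$ for all $\alpha\in(0,1)$, all three weightings, and every sequence of rules in the class with $P(\mathcal R_n)\to1$.
* The tests *break down* if some sequence of rules in the class has $P(\mathcal R_n)\to1$ and $\hat p\xrightarrow{P}0$ for all three weightings, although the series is stationary.

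**Theorem 3.**

(a) Under Assumption 1, condition (2.4) holds, and the tests are universally valid for order-invariant rules.

(b) Let $\{X_t\}$ be a first-order Markov chain with a fixed law and almost surely distinct values. If Assumption 1(i) holds and Assumption 1(ii) fails, the tests break down for order-invariant rules. If the observations are also almost surely affinely independent, the offending feature can be taken to be a standardized squared score $\langle X_t-\bar X,\hat v\rangle^2$.

**Behavior under the alternative hypothesis.** When there is a change, an order-invariant rule may fail to retain it. If it does retain it, the change appears at the correct location.

**Theorem 4.** Let $k^*=\lfloor\theta n\rfloor$ with $0<\theta<1$. Let the observations up to and after $k^*$ come from two independent series, each satisfying Assumption 1. Consider any sequence of order-invariant rules with $\|q_t\|\le1$. Let $\Delta$ be the difference between the sample means of the features in the two regimes, and let $\hat k$ maximize $\|S_k\|$. Then, for every $\epsilon>0$,
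$$P\big(\|\Delta\|^2\,|\hat k-k^*|\le n^\epsilon\big)\to1 .$$
For unit weights, moreover, $\hat p\,1\{\|\Delta\|\ge n^{\epsilon-1/2}\}\xrightarrow{P}0$.

## 3 Application to Gaussian autoregressive series

Let $\{X_t\}$ be a stationary Gaussian first-order Markov chain, whose law may depend on $n$. Let $\xi_t$ be the sequence of its standardized population principal component scores, and put $R=\operatorname{Cov}(\xi_1,\xi_0)$. Then
$$\xi_{t+1}=R\xi_t+e_{t+1},$$
with independent Gaussian innovations of covariance $I-RR^*$. The singular values of $R$ are the canonical correlations between successive observations. Put
$$J=\|R\|_{HS}^2\in[0,\infty].$$

**Theorem 5.** Assume $\|R\|\le\rho$ for a fixed $\rho\in(0,1)$. There are $c_1,c_2>0$, depending only on $\rho$ and $\kappa$, such that the following statements hold.

(a) If $J\le c_1\log n$ for all large $n$, the tests are universally valid for order-invariant rules.

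(b) If $J\ge c_2\log n$ for all large $n$, they break down for order-invariant rules.

(c) If $J\le n^{c_1}$ for all large $n$, they are universally valid for moment rules.

(d) Let $X_t$ consist of $p\ge n^5$ independent AR(1) coordinates with unit variance and coefficient $\rho$, so that $J=\rho^2p$. Then the tests break down for the standardized squared score of the first ordinary principal component.

For a fixed law with $\|R\|<1$, universal validity for order-invariant rules is therefore equivalent to $R$ being Hilbert–Schmidt. The series $X_t=\rho X_{t-1}+e_t$, with Gaussian innovations of infinite rank, has $J=\infty$. It is $L^4$-$m$-approximable, so the dependence condition of [22] cannot replace Assumption 1.

The logarithmic scale in (b) is familiar from the alignment of Gaussian databases [7]. The mechanism in (d) is the known tendency of principal components of autocorrelated data to resemble smooth oscillations [20].

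## 4 Concluding remarks

Under Assumption 1 and for regular features, the score bootstrap of [22] is valid, and the weighted statistic has the null approximation $F_{\hat A}$. Neither conclusion depends on the quality of the estimated basis. What matters is how much the unordered sample reveals about the order.

Several limitations remain. The constants have not been optimized, and the results give no numerical guarantee for a scan of 225 images. The rules in Theorems 3(b) and 5(b) are constructed from the law of the series. They show that order invariance alone is insufficient, and they do not imply that a particular practical method fails. Rules that use lagged products, such as dynamic principal components, are not covered. Neither is the preselection of products by change-corrected variances in the data analysis of [22]. Finally, Theorem 5 places the threshold for moment rules on a polynomial scale but does not identify its exponent.

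# Supplementary material

## A Proofs

### A.1 Exchangeability of blocks

**Proof of Lemma 1.** Let $P_-$ and $P_+$ be the laws of past and future. The minimum of their joint law and $P_-\otimes P_+$ has a density $h\in[0,1]$ with respect to $P_-\otimes P_+$. Its integral is $1-\beta(0)$.

Consider the measure with density $\prod_{i,j=1}^3h(x_i,z_j)$ with respect to $P_-^{\otimes3}\otimes P_+^{\otimes3}$. It is $\sigma$-invariant and lies below $\nu_0$. By two applications of Jensen's inequality, its mass is
$$\int\Big(\int\prod_ih(x_i,z)\,dP_+(z)\Big)^3dP_-^{\otimes3}\ge\Big(\int\Big(\int h\,dP_-\Big)^3dP_+\Big)^3\ge(1-\beta(0))^9.\qquad\square$$

**Proof of Theorem 1.** Put $N=\lceil4a^{-1}\log n\rceil$ and $w_0=N(3r+m)$, so that $w=3w_0$. We may assume that $n$ is large and that $w\le n$.

*Step 1: reduction to a Markov chain.* Let $\tilde X$ be the stationary Markov chain of order $r$ with the same $(r+1)$-dimensional marginals as $X$. Comparing successive conditional laws shows that any $l$ consecutive values of $X$ and of $\tilde X$ have laws within $l\delta(r)$ of each other. For $\tilde X$, the mixing coefficient at gap $r$ is determined by $3r$ consecutive values. It is therefore at most
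$$\tilde\beta:=\beta(r)+3r\delta(r)\le3rn^{-3}.$$

Call a stretch of $2r+m$ time points a *cell*. For three independent copies of $\tilde X$ on a cell, let $Y$ consist of the three initial $r$-blocks, the sum of $\phi$ over the $3m$ middle values, and the three final $r$-blocks. Let $\tilde\nu$ be the law of $Y$.

This law is within $3(2r+m)\delta(r)$ of a marginal of $\nu_m$. Hence $\tilde\nu\wedge\sigma\tilde\nu\wedge\sigma^2\tilde\nu$ has mass at least
$$a-9(2r+m)\delta(r)\ge a/2,$$
where we used $2r+m\le an$. Write this $\sigma$-invariant measure as $g\tilde\nu$, with $0\le g\le1$. At a total cost of $2n\delta(r)$, we now replace $X$ by $\tilde X$.

*Step 2: three independent paths.* Place $N$ cells in $\{1,\dots,w_0\}$, separated by $r$ indices, and let $Y_1,\dots,Y_N$ be their variables. Let $\mu_j$ be the law of the three paths weighted by
$$g(Y_j)\prod_{i<j}(1-g(Y_i)).$$

Given the values in cell $j$, the three pasts and three futures outside it are independent. Each is drawn from a kernel that depends only on the adjacent $r$-block, and the kernels are the same for the three paths. Since $g\tilde\nu$ is $\sigma$-invariant, the weight $g(Y_j)$ makes the joint law of the pasts, the middle sum and the futures invariant under cyclic permutation of the futures. Here pasts and futures include the adjacent $r$-blocks.

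The remaining weight depends only on the pasts, so it preserves this invariance. The sum of $\phi$ over all three paths on $\{1,\dots,w_0\}$ is unchanged by the permutation. Thus the vector (2.1), with $w_0$ in place of $m$, has a $\sigma$-invariant law under each $\mu_j$.

The measure $\sum_j\mu_j$ lies below the law of the three paths. Its missing mass bounds the distance we need:
$$\gamma:=d_{TV}(\nu_{w_0},\sigma\nu_{w_0})\le\mathrm E\prod_{j=1}^N(1-g(Y_j))\le(1-a/2)^N+3N\tilde\beta\le Cn^{-2}.$$

*Step 3: three blocks of one path.* Choose three of the blocks. Extend each on both sides, first by a window of length $w_0$ and then by an end piece of length $r$. The extended stretches contain no other block and are separated by at least $r$ indices. Their joint law is therefore within $2\tilde\beta$ of that of independent copies.

By the Markov property, the conditional law of the rest of the sample depends only on the six end pieces. Replace the stretches by independent copies and keep this conditional law.

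Consider the vector $(E,T,B,T',E')$. Here $E$ and $E'$ are the triples of left and right end pieces, and $B$ is the triple of blocks. The variables $T$ and $T'$ are the sums of $\phi$ over the three left and the three right windows.

By Step 2 at the left windows, cyclically permuting both $B$ and $E'$ changes the law of this vector by at most $\gamma$. By Step 2 at the right windows, permuting $E'$ back costs at most another $\gamma$. The rest of the sample is generated from $(E,E')$, and $T_n$ is symmetric in the three blocks. Hence a 3-cycle changes the law of $(T_n,X_{B_1},\dots,X_{B_M})$ by at most
$$2\gamma+4\tilde\beta\le Cn^{-2}.$$
Every even permutation is a product of at most $M\le n$ 3-cycles. $\square$

### A.2 Two auxiliary lemmas

Write $u\prec v$, or $u=O_\prec(v)$, if $\|u\|\le n^{Cc}v$ for all large $n$, where $C$ is an absolute constant. Logarithmic factors are absorbed in this notation. Put $\varepsilon=n^{-\kappa/4}$. Then $K^{-1/4}$, $(K/n)^{1/2}$ and $n^{-1/8}$ are all at most $\varepsilon$.

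Only finitely many constants $C$ occur below. We choose $c$ so small that $n^{Cc}\varepsilon^{1/8}\to0$ for each of them. "With high probability" means with probability $1-o(1)$. By Markov's inequality, a $\prec$ bound on an expectation gives the same $\prec$ bound with high probability.

We call a sequence $x_1,\dots,x_n$ in $\ell^2$

* *balanced* if $\|x(I)\|\prec|I|^{1/2}$ for all intervals $I$;
* *negligible* if $\sum_t\|x_t\|^2\prec1$.

Negligible sequences are balanced. For $0\le u<K$, put
$$\Sigma_u[x]=\frac1n\sum_Ix(I)\otimes x(I),$$
where the sum is over the intervals $(u+jK,u+(j+1)K]$ contained in $(0,n]$. Let $\Sigma_\circ[x]$ be $(nK)^{-1}\sum_I x(I)\otimes x(I)$, summed over all $n$ circular intervals of length $K$.

**Lemma A.1.** Let $x$ be balanced.

(i) If $\tilde x$ are its residuals, for any choice of split points, then $x-\tilde x$ is negligible.

(ii) If $x-x'$ is negligible, then $\Sigma_u[x']-\Sigma_u[x]$ and $\Sigma_\circ[x']-K^{-1}\sum_u\Sigma_u[x]$ have trace norm $\prec\varepsilon$.

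*Proof.* (i) If component $i$ is split at $k$, its fitted step function has sum of squares
$$\frac{x_i(0,k]^2}{k}+\frac{x_i(k,n]^2}{n-k},$$
where the second term is absent for $k=n$. For $2^l\le k<2^{l+1}$, the interval $(0,k]$ is a union of at most $l+1$ dyadic intervals. Hence
$$\sum_i\max_k\frac{x_i(0,k]^2}{k}\le\sum_{l\le\log_2n}\frac{l+1}{2^l}\sum_{\substack{I\text{ dyadic}\\ I\subset(0,\,2^{l+1}\wedge n]}}\|x(I)\|^2\prec1 .$$
The second term is handled by reversing time.

(ii) By the Cauchy–Schwarz inequality, $n^{-1}\sum_I\|(x-x')(I)\|^2\prec K/n$. Since $\operatorname{tr}\Sigma_u[x]\prec1$, a second application gives the first claim. The fewer than $K$ circular intervals that wrap around contribute $\prec K/n$ to the trace of $\Sigma_\circ[x']$. This gives the second claim. $\square$

Let $\mathsf B$ be the covariance operator of the Brownian bridge on $L^2[0,1]$. For covariance operators, put
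$$\varrho(\Gamma,\Gamma')=|\operatorname{tr}(\Gamma-\Gamma')|+\|\Gamma-\Gamma'\|_{HS}.$$

**Lemma A.2.** Let $A$ be a positive operator with $\operatorname{tr}A\prec1$ and $\|A\|\ge n^{-c}/2$.

(i) We have $\sup_u\{F_A(u+\eta)-F_A(u)\}\prec\eta^{1/2}$.

(ii) If $\varrho(A',A)\prec\varepsilon$, then $\sup_u|F_{A'}(u)-F_A(u)|\to0$.

(iii) Let $\zeta_j$ be independent centered elements of $L^2([0,1];\ell^2)$ whose covariance operators sum to $\Gamma$. Suppose that
$$\sum_j\mathrm E\|\zeta_j\|^3+\varrho(\Gamma,A\otimes\mathsf B)\prec\varepsilon.$$
If $W=\|\sum_j\zeta_j\|^2+O_\prec(\varepsilon)$ with high probability, then $\sup_u|P(W\le u)-F_A(u)|\to0$.

*Proof.* A variable with distribution $F_A$ contains an independent summand $\pi^{-2}\|A\|\chi^2_1$. This gives (i).

Write the squared norms of centered Gaussian elements with covariances $\Gamma$ and $\Gamma'$ as weighted sums of the same $\chi^2_1$ variables, with decreasing weights. By the Hoffman–Wielandt inequality, their $L^2$ distance is at most $2\varrho(\Gamma,\Gamma')$. Together with (i), this proves (ii). It also reduces (iii) to a comparison with a Gaussian element of covariance $\Gamma$.

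For that comparison, Markov's inequality handles levels $u>n^c(1+\operatorname{tr}A)$. For smaller $u$, approximate $1\{\|x\|^2\le u\}$ from above and below by smooth functions of $\|x\|^2$ with transition width $\eta=\varepsilon^{1/4}$. Their third derivatives in $x$ have norm $\prec\eta^{-3}$.

Replace the $\zeta_j$ one at a time by Gaussian elements with the same covariances. By Taylor's formula, the expectation changes by $\prec\eta^{-3}\varepsilon=\varepsilon^{1/4}$. By (i), the smoothing and the perturbation in $W$ cost $O_\prec(\varepsilon^{1/8})+o(1)$. $\square$

We also use the following inequality of Pinelis [17, Theorem 3.5]. A Hilbert space martingale that starts at zero and has increments bounded by $d_j$ exceeds $x$ in norm with probability at most $2\exp(-x^2/(2\sum_jd_j^2))$.

Let $b_1,\dots,b_M$ be exchangeable, with $M\le n$, sum zero and norms at most $\Lambda$. Given their unordered values, $(b_1+\dots+b_l)/(M-l)$ is a martingale whose increments are at most $4\Lambda/M$ for $l\le M/2$. For larger $l$, pass to the complement. A union bound shows that, with high probability,
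$$\|b_{j+1}+\dots+b_{j+l}\|\le C\Lambda\sqrt{l\log n}\qquad\text{for all }j,l.\tag{A.1}$$
The same bound holds for independent centered variables of norm at most $\Lambda$.

### A.3 Proof of Theorem 2

Replace $q_t$ by $q_t1\{\|q_t\|\le n^c\}$. This is again a rule based on $\phi$, and nothing changes on the events considered. By (2.4), the gap in Theorem 1 satisfies $w\prec1$.

*Step 1: the centered features are balanced.* For $2w\le h\le\sqrt n+1$, cut the time axis into periods of length $h$. Divide each period into its first $w$ indices $B_j'$ and the remaining indices $B_j$.

After omitting the first and last complete periods, Theorem 1 applies to $(B_j)$ and, separately, to $(B_j')$. Omit two more periods at the end. Every permutation of the remaining $M=\lfloor n/h\rfloor-4$ periods then extends to an even permutation.

Averaging over permutations shows that each array $(q_{B_j})_{j\le M}$ and $(q_{B'_j})_{j\le M}$ is within $C/n$ in total variation of an exchangeable array. Couple each array with its exchangeable version, and identify the two on the event of agreement. Put
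$$b_j=q(B_j)-\frac1M\sum_lq(B_l),\qquad b_j'=q(B_j')-\frac1M\sum_lq(B_l').$$
For an interval $I$, let $b[I]$ and $b'[I]$ be the sums over the retained periods contained in $I$.

The sum of $y_t$ over period $j$ is $b_j+b_j'+v$, where $-Mv$ is the sum of $y_t$ over the omitted indices. Consequently,
$$\|y(I)-b[I]-b'[I]\|\le C\max_{|I'|\le5h}\|y(I')\|,\tag{A.2}$$
where the maximum is over intervals.

Take $h=2w$. The right side of (A.2) and all $\|b_j\|$ and $\|b'_j\|$ are then $\prec1$. By (A.1), $y$ is balanced with high probability. By Lemma A.1, so is $\tilde q$.

*Step 2: removal of the gaps.* Repeat the construction with $h=\lceil\sqrt K\rceil$. Since $y$ is balanced, $\max_j\|b_j\|\prec\sqrt h$. We still have $\|b_j'\|\prec1$. By (A.1) and (A.2), with high probability,
$$y(I)=b[I]+O_\prec\big(\sqrt h+\sqrt{|I|/h}\,\big)\qquad\text{for all intervals }I.\tag{A.3}$$

Let $\mathcal G$ be generated by the unordered collection of the exchangeable blocks $q_{B_j}$. Given $\mathcal G$, their order is uniform. We work on the $\mathcal G$-measurable event $\max_j\|b_j\|\prec\sqrt h$. Define
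$$\Sigma=\frac1n\sum_jb_j\otimes b_j,\qquad D_i=\Sigma_{ii},$$
and let $s^2$ be the sample variance of $q_{t,1}$ over $\bigcup_jB_j$. According to the weighting, let $G$ be diagonal with entries
$$\frac1{D_i\vee n^{-c}},\qquad 1,\qquad \frac1{(s^2+D_i)\vee n^{-c}}.$$
Put $A=G^{1/2}\Sigma G^{1/2}$. All these objects are $\mathcal G$-measurable, and $\operatorname{tr}A\prec1$.

*Step 3: the variance estimators.* By (A.3), $\Sigma_u[y]$ differs from $n^{-1}\sum_Ib[I]\otimes b[I]$ by $\prec K^{-1/4}$ in trace norm, uniformly in $u$. The terms $b_j\otimes b_j$ in the latter sum add up to $\Sigma$, apart from an error of trace norm $\prec h/K+K/n$.

For the remaining terms, let $\psi(b,b')$ be either $b\otimes b'$ or $\langle b,Gb'\rangle$. Sum $\psi(b_j,b_{j'})$ over pairs $j\ne j'$ whose periods lie in the same interval. Each index has at most $l=K/h$ partners.

Expand the conditional second moment of this sum. There are $O(Ml)$, $O(Ml^2)$ and $O(M^2l^2)$ terms with two, three and four distinct indices, respectively.

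Since $\sum_jb_j=0$, a vector that occurs only once in a term can be replaced by its conditional mean. This mean is minus the sum of the other distinct vectors in the term, divided by $M-O(1)$. The replacement can be made once for three indices and twice for four. The three types of terms are therefore $\prec h^2$, $h^2/M$ and $h^2/M^2$. Thus the second moment is $\prec h^2Ml\le nK$.

Divide by $n$, average over $u$ where needed, and apply Lemma A.1. With high probability,
$$\|\Gamma-\Sigma\|_{HS}+|\operatorname{tr}G(\Gamma-\Sigma)|\prec\varepsilon\qquad\text{for }\Gamma=\hat\Sigma\text{ and }\Gamma=\Sigma_\circ[\tilde q].\tag{A.4}$$

Also $|\hat s^2-s^2|\prec\varepsilon$. Indeed, $y-\tilde q$ is negligible, and only a fraction $\prec1/h+h/n$ of the indices lies outside the blocks.

On $\mathcal R_n$, the denominators of the $\hat g_i$ are at least $n^{-c}$. Outside an event of vanishing probability, we therefore have on $\mathcal R_n$
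$$\|\hat G-G\|\prec\varepsilon,\qquad\varrho(\hat A,A)\prec\varepsilon,\qquad\|A\|\ge n^{-c}/2.\tag{A.5}$$

*Step 4: the statistic.* Attach to $b_1,\dots,b_M$ the order statistics of an independent uniform sample. Given $\mathcal G$, this is the same as attaching independent uniform labels $U_j$ to the unordered vectors. Put
$$Z(x)=n^{-1/2}\sum_jb_j\big(1\{U_j\le x\}-x\big).$$
With high probability, the number of labels below $x$ is $Mx+O_\prec(\sqrt M)$, uniformly in $x$. By (A.1) and (A.3),
$$\sup_x\|S_{\lceil nx\rceil}-Z(x)\|\prec K^{-1/4}+M^{-1/4}\prec\varepsilon.\tag{A.6}$$

For (a), (A.4) and (A.6) reduce the claim to the process $\Sigma^{-1/2}Z$. Given $\mathcal G$, this is a weighted uniform empirical process. Its weights $c_j=(n\Sigma)^{-1/2}b_j$ satisfy $\sum_jc_jc_j^T=I$ and $\max_j\|c_j\|\to0$. A scalar process of this form converges to a Brownian bridge [21, Chapter 3], which gives tightness of each coordinate. The Lindeberg–Feller theorem gives the joint finite-dimensional limits. This proves (a).

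For (b), put $\Omega_0=\int_0^1\|G^{1/2}Z(x)\|^2dx$. On $\mathcal R_n$, (A.5) and (A.6) give $\Omega=\Omega_0+O_\prec(\varepsilon)$.

Given $\mathcal G$, the process $G^{1/2}Z$ is a sum of independent centered elements with total covariance $A\otimes\mathsf B$. Their third moments sum to $\prec\sqrt{h/n}$. By Lemma A.2, the conditional distribution function of $\Omega_0$ is uniformly within $o(1)$ of $F_A$ whenever $\|A\|\ge n^{-c}/2$.

Let $V_n$ be the randomized conditional probability integral transform of $\Omega_0$ given $\mathcal G$. It is uniform on $[0,1]$. Lemma A.2(i) and (ii) now give $1_{\mathcal R_n}|F_{\hat A}(\Omega)-V_n|\xrightarrow{P}0$.

*Step 5: the bootstrap.* Fix data in $\mathcal R_n$ for which $\tilde q$ is balanced and (A.4) and (A.5) hold. The bootstrap block sums $z_j=q^*(I_j)$ are independent and centered, with
$$\|z_j\|\prec\sqrt K,\qquad\mathrm E^*(z_j\otimes z_j)=K\,\Sigma_\circ[\tilde q].$$
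Every interval consists of complete blocks and at most two partial blocks. By (A.1), $q^*$ is therefore balanced with high $P^*$-probability. Moreover,
$$\mathrm E^*\Big\|\frac1n\sum_{j\le L}\big(z_j\otimes z_j-\mathrm E^*(z_j\otimes z_j)\big)\Big\|_{HS}^2\prec K/n.$$
Lemma A.1 and (A.4) give $\sup_i|D_i^*-D_i|\prec\varepsilon$. Hence $\|G^*-G\|\prec\varepsilon$.

Uniformly in $x$,
$$S^*_{\lceil nx\rceil}=n^{-1/2}\sum_{j\le L}z_j\big(1\{j/L\le x\}-x\big)+O_\prec(\varepsilon).$$
After multiplication by $G^{1/2}$, the summands have third moments adding up to $\prec\sqrt{K/n}$. Their total covariance is
$$\frac{LK}{n}\,G^{1/2}\Sigma_\circ[\tilde q]\,G^{1/2}\otimes\mathsf B_L,$$
where $\mathsf B_L$ has kernel $\min(x,x')-xx'+O(1/L)$. By (A.4) and Lemma A.2(iii),
$$\sup_u|P^*(\Omega^*\le u)-F_A(u)|\to0.$$
Lemma A.2(ii) replaces $A$ by $\hat A$. Thus $\hat p=1-V_n+o_P(1)$ on $\mathcal R_n$, which proves the remaining claims. $\square$

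### A.4 Proofs of Theorems 3 and 4

The following lemma turns approximate knowledge of the order into a false rejection.

**Lemma A.3.** Suppose that the observations are almost surely distinct and that a subset of them can be selected from the unordered sample as follows. With high probability, its index set $B$ differs from an interval of length $n/2$ in $o(n)$ indices. Then the tests break down for order-invariant rules. If the observations are affinely independent, one squared score suffices.

*Proof.* Fix a Borel linear order on the state space. Let the seed consist of $n$ independent random signs, and assign them to the observations by rank. The resulting signs $\zeta_t$ are i.i.d. and independent of the data. Put
$$q_t=2+\zeta_t+n^{-1/2}(\log n)\,1\{t\in B\}.$$
This is an order-invariant rule.

The last term is negligible, and $\zeta$ is balanced with high probability. By Chebyshev's inequality and Lemma A.1, the quantities $\hat D$, $\Sigma_\circ[\tilde q]$ and $\hat s^2$ all equal $1+O_\prec(\varepsilon)$. Thus $P(\mathcal R_n)\to1$. Step 5 above applies with $\Sigma=1$, so $\Omega^*$ is bounded in probability.

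The last term of $q_t$ adds $(\log n)(H(x)+o(1))$ to $S_{\lceil nx\rceil}$. The function $H$ has slope $1/2$ on an interval of length $1/2$, so its $L^2$ norm is bounded below. Hence $\Omega\xrightarrow{P}\infty$ and $\hat p\xrightarrow{P}0$.

For the final claim, choose $a_t=\pm\sqrt{q_t}$ greedily in the order of ranks, so that $|\sum_ta_t|\le2$. By affine independence, the equations $\langle X_t-\bar X,\hat v\rangle=a_t-\bar a$ have a solution. Take the one of minimal norm. Its squared scores equal $q_t+O(1/n)$, which is a further negligible perturbation. Standardization multiplies them by a factor tending to $1/2$ and does not change $\hat p$. $\square$

**Proof of Theorem 3.** For (a), take $m=0$ and $r=\lfloor n^c\rfloor$. Lemma 1 gives (2.4), and Theorem 2 applies.

For (b), choose a symmetric Borel set $\mathcal N$ with
$$P((X_0,X_1)\in\mathcal N)=1,\qquad(\pi\otimes\pi)(\mathcal N)=0.$$
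Join two observations if their pair lies in $\mathcal N$. This graph is determined by the unordered sample, and all consecutive observations are joined. Put $r=\lfloor n^{1/4}\rfloor$. With probability at least $1-n^2\beta(r)\to1$, no edge spans more than $r$ time units.

Let $t_0$ be the time of the observation of lowest rank, and let $d(t)$ be the graph distance from it. Suppose $s\ge t_0$ and $t\ge s+r^2+r$. A shortest path from $t_0$ to $t$ visits some $u\in[s,s+r)$. Then
$$d(s)\le d(u)+r-1,\qquad d(t)\ge d(u)+(t-u)/r>d(u)+r.$$
Thus $d(t)>d(s)$. The same argument applies to the left of $t_0$.

It follows that every sphere has $O(r^2)$ points, and every ball differs from a time interval in $O(r^2)$ points. The smallest ball with at least $n/2$ points satisfies the hypothesis of Lemma A.3. $\square$

**Proof of Theorem 4.** Treat one regime as the sample and the other as part of the seed. Step 1 of Section A.3 applies with arbitrarily small $c$. Let $x_t$ be $q_t$ minus the sample mean of its regime. Then $x$ is balanced with high probability, and $x(0,k^*]=0$. Also,
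$$\sqrt n\,S_k=\tau(k)\Delta+x(0,k],\qquad\tau(k)=\frac{\min\{k(n-k^*),\,k^*(n-k)\}}n.$$
Since $\|S_{\hat k}\|\ge\|S_{k^*}\|$,
$$\frac{\min(k^*,n-k^*)}{n}\,|\hat k-k^*|\,\|\Delta\|\le\|x(0,\hat k]\|\prec|\hat k-k^*|^{1/2}.$$
This proves the first claim.

Taking residuals is an orthogonal projection in each component. Lemma A.1(i) therefore gives $\sum_t\|\tilde q_t-x_t\|^2\prec1+n\|\Delta\|^2$. A uniformly placed circular interval $I$ of length at most $K$ then satisfies
$$\mathrm E^*\|\tilde q(I)\|^2\prec K+K^2\|\Delta\|^2.$$
For unit weights, it follows that $\mathrm E^*\Omega^*\prec1+K\|\Delta\|^2$.

If $\|\Delta\|\ge n^{\epsilon-1/2}$ and $c$ is small enough, then $\Omega$ is at least a constant multiple of $n\|\Delta\|^2$. Markov's inequality gives $\hat p\prec n^{-2\epsilon}+K/n$, and this bound tends to zero for small $c$. $\square$

### A.5 Proof of Theorem 5

In this section, constants may depend on $\rho$. We use the inequalities $d_{TV}\le\sqrt{KL/2}$ and $1-d_{TV}\ge\frac12e^{-KL}$ [23, Lemmas 2.5 and 2.6].

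**(a)** Let $s_j$ be the singular values of $R^{r+1}$. The mutual information between $X_0$ and $X_{r+1}$ is
$$-\frac12\sum_j\log(1-s_j^2)\le\frac{\rho^{2r}J}{2(1-\rho^2)}.$$
If $J\le n$, this gives $\beta(r)\le n^{-3}$ for some $r=O(\log n)$. Also $\delta(r)=0$. The case $r=0$ gives
$$1-\beta(0)\ge\tfrac12\exp\{-J/(2(1-\rho^2))\}.$$
For small $c_1$, Lemma 1 yields (2.4).

**(b)** Let $N_d$ be the supremum of $\|RP\|_{HS}$ over orthogonal projections $P$ of rank at most $d$. Then $N_d^2\uparrow J$. We also have $\|PR\|_{HS}\le N_d$, since $PR=PRP'$ for the projection $P'$ onto the range of $R^*P$.

Choose $d$ with $N_d^2\ge\frac12c_2\log n$, and then $P$ with $\|RP\|_{HS}\ge\sqrt\rho\,N_d$. Put $Q=RP$ and $v=\|Q\|_{HS}^2$.

The variable $W_{ts}=\langle\xi_t,Q\xi_s\rangle$ is a measurable function of $(X_t,X_s)$. Its mean is $v$ when $t=s+1$. When $|t-s|=l\ge2$, its mean is either $\langle RP,R^lP\rangle_{HS}$ or $\operatorname{tr}(RP\,PR^l)$. In both cases,
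$$|\mathrm EW_{ts}|\le\sqrt v\,\rho^{l-1}N_d\le\sqrt\rho\,v.$$

For a standard Gaussian vector $z$ and a matrix $H$, the Hanson–Wright inequality [24, Theorem 6.2.1] states that
$$P(|z^THz-\operatorname{tr}H|>x)\le2\exp\big\{-C^{-1}\min(x^2/\|H\|_{HS}^2,\ x/\|H\|)\big\}.$$
Here $Q$ has finite rank, $\|Q\|\le1$, and the covariance of $(\xi_s,\xi_t)$ has norm at most 2. Hence $W_{ts}$ deviates from its mean by more than $(1-\sqrt\rho)v/3$ with probability at most $2e^{-v/C}$. For large $c_2$, this is at most $n^{-3}$.

Join two observations when $\max(W_{ts},W_{st})>(1+\sqrt\rho)v/2$. With high probability, the graph is exactly the path $1,2,\dots,n$. Select the half containing the endpoint of lower rank and apply Lemma A.3.

**(c)** Let $O_t$ be the rotation of $\mathbb R^3$ about the axis $(1,1,1)$ through an angle $\vartheta_t$. Take $\vartheta_t=0$ for $t\le0$ and $\vartheta_t=\pm2\pi/3$ for $t>m$, with linear interpolation in between. For three independent copies of the series, put
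$$\check X_t^i=\sum_j(O_t)_{ij}X_t^j .$$
This preserves $\sum_iX^i_t$ and $\sum_iX_t^i\otimes X_t^i$ for every $t$. It fixes the pasts and permutes the futures cyclically. The vector (2.1) computed from $\check X$ therefore has law $\sigma\nu_m$ or $\sigma^2\nu_m$, according to the sign.

The rotated triple is a Gaussian Markov chain with the same one-time marginals and innovation covariance as the original triple. At $m+1$ steps, its transition operator is $O\otimes R$ in place of $I_3\otimes R$, where $O$ is a rotation through $\pm2\pi/(3(m+1))$. By the chain rule and the Cameron–Martin formula,
$$KL=\frac{m+1}2\,\|O-I_3\|_{HS}^2\,\|(I-RR^*)^{-1/2}R\|_{HS}^2\le\frac{4\pi^2J}{9(m+1)(1-\rho^2)}.$$
For $m=\lceil40J/(1-\rho^2)\rceil$, this is at most $1/8$. Both $\sigma\nu_m$ and $\sigma^2\nu_m$ are then within $1/4$ of $\nu_m$, so $a(m)\ge1/2$. Together with the mixing bound from (a), this gives (2.4) whenever $c_1<c$.

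**(d)** Let $\mathbf X$ be the $n\times p$ data matrix, and put $\Theta=(\rho^{|s-t|})$. By [24, Theorem 4.6.1], with high probability,
$$\|\mathbf X\mathbf X^T/p-\Theta\|\le C\sqrt{n/p}\le Cn^{-2}.$$
The feature is $q_t=nu_t^2$, where $u$ maximizes $u^T\mathbf X\mathbf X^Tu$ over unit vectors orthogonal to the constants.

Put $\lambda=(1+\rho)/(1-\rho)$. The spectrum of $\Theta$ lies in $[1/\lambda,\lambda]$, and
$$(1-\rho^2)\,x^T(\Theta^{-1}-\lambda^{-1}I)x=\rho\sum_t(x_{t+1}-x_t)^2+\rho(1-\rho)(x_1^2+x_n^2).\tag{A.7}$$
The unit vector $x$ proportional to $\sin(2\pi t/(n+1))$ is orthogonal to the constants. By (A.7), it satisfies
$$x^T\Theta x\ge(x^T\Theta^{-1}x)^{-1}\ge\lambda-Cn^{-2}.$$
Hence $u^T(\lambda I-\Theta)u\le Cn^{-2}$. Since $\Theta^{-1}-\lambda^{-1}I\preceq\lambda I-\Theta$, the right side of (A.7) at $u$ is at most $Cn^{-2}$. It follows that
$$\bar q=1,\qquad q_t\le Ct/n,\qquad|q_t-q_s|\le C\sqrt{|t-s|/n}.$$
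The first two facts give $n^{-1}\sum_kS_k^2\ge n/C$. Since the residuals are bounded, $\mathrm E^*\,n^{-1}\sum_kS_k^{*2}\le CK$.

It remains to compare the weights. The sequence $q$ stays within $0.1$ of each of the values $0$, $1/2$ and $1$ on an interval of length at least $n/C$. Its residuals from any two-valued step function therefore have mean square at least $1/C$.

Apart from $O(K)$ starting points, the mean of a circular block of residuals differs from its first entry by $o(1)$. Thus $\hat D$ is of exact order $K$. By the law of large numbers, so is $n^{-1}\sum_jq^*(I_j)^2$.

By (A.1), the step function fitted to $q^*$ has sum of squares $O_P(K\log n)$. It therefore changes $D^*$ by $o_P(K)$. Hence, with high probability, the original and bootstrap weights are within constant factors of each other, and $\mathcal R_n$ holds. Since $K/n\to0$, we obtain $\hat p\xrightarrow{P}0$ for all three weightings. $\square$
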